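# Interval-Decomposability, Selections, and Fixed Points

Claude

*Autonomous unpublished manuscript*

The scope of the Antosiewicz–Cellina theory is determined for interval-decomposable sets of continuous functions with values in a Banach space $X$. The selection theorem for lower semicontinuous maps with nonempty closed interval-decomposable values holds on a metric space $T$ if and only if $X$ is finite-dimensional or $T$ is locally finite-dimensional. The associated fixed point principle holds if and only if $X$, or the compact convex domain, is finite-dimensional. All nonempty interval-decomposable sets are absolute retracts if and only if $X$ is finite-dimensional. A by-product is a closed additive subgroup of Hilbert space which is contractible and locally contractible, yet is not an absolute neighborhood retract.

*Keywords:* Interval-decomposable sets, continuous selections, fixed points, absolute retracts.

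*2020 Mathematics Subject Classification:* 54C65, 54C55, 47H10, 28B20.

## 1. Introduction

The interest in decomposable sets stems largely from their use in solving inclusions with non-convex values. The method goes back to Antosiewicz and Cellina [1]. Given a differential inclusion, let $Q$ be a compact convex set of candidate trajectories, let $F(y)$ be the set of integrable selections of the right-hand side along $y\in Q$, and let $L$ be integration. A solution is a point $y$ satisfying

$$y\in L(F(y)). \tag{1}$$

Decomposability of the sets $F(y)$ yields a continuous selection of $F$, and Schauder's theorem then solves (1). Fryszkowski [13] and Bressan and Colombo [5] turned the method into a general theory. In particular, a lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L_1$ has a continuous selection.

Artstein [2] introduced interval-decomposable sets, namely, sets of continuous functions from $[0,1]$ to a Banach space $X$ which are stable under swapping increments on intervals. For $X=R^n$ he recovered much of the convex analysis of decomposable sets. He left open whether the notion has anything to offer to fixed point theory, since in $R^n$ closed interval-decomposable sets turn out to be convex. In infinite dimensions they need not be convex, and they include the classical closed decomposable sets (Example 2.2). The question is therefore whether the theory of [1], [5], [13] rests on swapping alone.

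We settle this question for three of its main results.

- The selection theorem holds on a metric space $T$ exactly when $X$ is finite-dimensional or $T$ is locally finite-dimensional (Theorem 4.1).
- Let $Q$ be a nonempty compact convex set in a Banach space. Then (1) is solvable for all continuous $L$ into $Q$, and all lower semicontinuous $F$ with nonempty closed interval-decomposable values, exactly when $X$ or $Q$ is finite-dimensional (Theorem 5.1). In every infinite-dimensional $X$ there is even a nonanticipating problem with no local solution.
- When $X$ is finite-dimensional, every nonempty interval-decomposable set, closed or not, is an absolute retract and satisfies Schauder's theorem. In every other $X$ there is a closed one which is not an absolute retract (Theorem 6.1).

The negative results have a common source. In any infinite-dimensional $X$, swapping can reproduce the convex combinations of any compact set in a separable complete metric linear space, *including spaces that are not locally convex*.

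This follows from a lifting theorem for abelian groups. Its closest predecessor is the result of Gao and Pestov [14] that every abelian Polish group is a quotient of a closed subgroup of $\ell_1$; see also Uspenskij [18]. We replace $\ell_1$ by $\ell_2$ and, for the purpose of lifting a compact set, by an arbitrary infinite-dimensional Banach space. On the difficulties with selections in the absence of local convexity see Dobrowolski and van Mill [9]. Our examples of non-retracts rely on Cauty's linear space [6].

The next section sets the notation. The lifting theorem is verified in Section 3. Selections are treated in Section 4 and fixed points in Section 5. The closing section deals with retracts and with subgroups of Hilbert space.

## 2. Decomposed combinations and concatenations

Throughout, $X$ is a real Banach space, and $\mathcal C$ is the space of continuous functions $h\colon[0,1]\to X$ with $h(0)=0$, under the sup-norm. Intervals are closed and may be degenerate.

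For $I=[a,b]$ put $h(I)=h(b)-h(a)$. Let $h^I\in\mathcal C$ be equal to $0$ on $[0,a]$, to $h(t)-h(a)$ on $I$, and to $h(I)$ on $[b,1]$. Then $h^{[a,b]}$ is linear in $h$ and jointly continuous in $(h,a,b)$. Also, $\|h^I\|\le2\|h\|$ and $(h^I)^{I'}=h^{I\cap I'}$, where $h^\emptyset=0$.

The definitions of [2] take the following form.

**Definition 2.1.** A *decomposed combination* of $h_1,\dots,h_k\in\mathcal C$, with repetitions allowed, is a function $h_1^{I_1}+\dots+h_k^{I_k}$, where the $I_i$ are non-overlapping intervals covering $[0,1]$. The set of decomposed combinations of members of $\mathcal H\subset\mathcal C$ is denoted by $\operatorname{dec}\mathcal H$, and its closure by $\overline{\operatorname{dec}}\,\mathcal H$. The set $\mathcal H$ is *interval-decomposable* if $\operatorname{dec}\mathcal H=\mathcal H$. Its *attainable set* is $\{h(1):h\in\mathcal H\}$.

We denote by $\mathcal D(X)$ the family of nonempty closed interval-decomposable subsets of $\mathcal C$. For a fixed partition into intervals we have $\sum h^{I_i}=h$, and

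$$\Big\|\sum h_i^{I_i}-\sum g_i^{I_i}\Big\|\le 2\sum\|h_i-g_i\|. \tag{2}$$

It follows that $\operatorname{dec}\mathcal H$ and its closure are interval-decomposable, as are translates of interval-decomposable sets.

**Example 2.2.** Let $X=L_1([0,1],R^n)$, and assign to $f\in X$ the function $h_f(t)=1_{[0,t]}f$. This is a linear isometry into $\mathcal C$, and $(h_f)^I=h_{1_If}$. Hence every nonempty closed decomposable set in $L_1$ is isometric to a member of $\mathcal D(X)$. □

Recall that a set-valued map $F$ is *lower semicontinuous* if $\{\tau:F(\tau)\cap U\neq\emptyset\}$ is open whenever $U$ is open. By (2), if $F$ is lower semicontinuous with values in the subsets of $\mathcal C$, then so is $\tau\mapsto\overline{\operatorname{dec}}\,F(\tau)$.

We shall use the following device from [1]. All partitions of unity are continuous and locally finite. Let $(p_\alpha)$ be a partition of unity on a metric space $T$, subordinate to an open cover $(U_\alpha)$, and let $g_\alpha\colon U_\alpha\to\mathcal C$ be continuous. Order the indices linearly and put

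$$I_\alpha(\tau)=\Big[\sum_{\beta<\alpha}p_\beta(\tau),\ \sum_{\beta\le\alpha}p_\beta(\tau)\Big],\qquad g(\tau)=\sum_{\alpha:\,p_\alpha(\tau)>0}g_\alpha(\tau)^{I_\alpha(\tau)}.$$

We call $g$ the *concatenation* of the maps $g_\alpha$. It is continuous, and $g(\tau)$ is a decomposed combination in which each $g_\alpha(\tau)$ with $p_\alpha(\tau)>0$ appears once.

The dimension of a metric space is its covering dimension. Thus $\dim T\le n$ if every finite open cover has an open refinement of multiplicity at most $n+1$. In that case every open cover admits a subordinate partition of unity with at most $n+1$ nonzero terms at each point, and every subspace has dimension at most $n$; see [12]. The space is *locally finite-dimensional* if each point has a finite-dimensional neighborhood.

## 3. A lifting theorem

In this section $G$ is a separable abelian group with a complete translation-invariant metric $d$. We write $|g|=d(g,0)$.

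**Definition 3.1.** Let $0\in K\subset G$. A *lifting* of $K$ to $X$ consists of a closed additive subgroup $Z$ of $X$, a homomorphism $\pi\colon Z\to G$, and a continuous map $j\colon K\to Z$, such that $j(0)=0$, $\pi(j(g))=g$ for $g\in K$, and

$$\min(1,|\pi z|)\le\|z\|^2\qquad(z\in Z). \tag{3}$$

In particular, $\pi$ is uniformly continuous.

**Theorem 3.2.** *Every compact subset of $G$ containing $0$ can be lifted to every infinite-dimensional Banach space. The entire group $G$ can be lifted to $\ell_2$.*

Two lemmas are needed. The use of the transportation distance in the first one follows [14]. The step from $\ell_1$ to $\ell_2$ exploits the fact that the coefficients are integers.

**Lemma 3.3.** *There is a continuous map $u\colon G\to\ell_2$, with $u(0)=0$, such that*

$$\min\Big(1,\Big|\sum n_ig_i\Big|\Big)\le\Big\|\sum n_iu(g_i)\Big\|^2 \tag{4}$$

*for all finite families of points $g_i\in G$ and integers $n_i$.*

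**Proof.** Replacing $d$ by $\min(1,d)$, we assume $d\le1$. For $l\ge0$ choose a partition of unity $(\psi_{l,a})$ on $G$, indexed by a countable set of points $a\in G$, such that $\psi_{l,a}(g)>0$ implies $|g-a|\le2^{-l}$. For $l=0$ take the single function $\psi_{0,0}=1$. For $\alpha=(l,a,b)$ with $l\ge1$, put

$$\varphi_\alpha=3\cdot2^{-l}\,\psi_{l,a}\,\psi_{l-1,b}.$$

For fixed $l$ these functions form a locally finite family with sum $3\cdot2^{-l}$. Hence $g\mapsto(\varphi_\alpha(g))_\alpha$ is continuous into $\ell_1$.

We claim that when $\sum n_i=0$,

$$\Big|\sum_i n_ig_i\Big|\le\sum_\alpha\Big|\sum_in_i\varphi_\alpha(g_i)\Big|. \tag{5}$$

List, with multiplicities, the points having positive coefficients as $x_1,\dots,x_m$, and those having negative coefficients as $y_1,\dots,y_m$. The left side of (5) is at most the minimum of $\sum_r|x_r-y_{\sigma(r)}|$ over permutations $\sigma$. By Birkhoff's theorem on doubly stochastic matrices and Kantorovich–Rubinstein duality, this minimum equals $\sum n_if(g_i)$ for some $1$-Lipschitz function $f\colon G\to R$ (see [14, Section 2]).

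Put $f_l=\sum_af(a)\psi_{l,a}$. Then $f_0$ is constant, $f_l\to f$ uniformly, and

$$f_l-f_{l-1}=\sum_{a,b}(f(a)-f(b))\,\psi_{l,a}\,\psi_{l-1,b}.$$

Here $|f(a)-f(b)|\le3\cdot2^{-l}$ unless the product of the two functions vanishes identically. Therefore $f=f(0)+\sum c_\alpha\varphi_\alpha$ with $|c_\alpha|\le1$, and (5) follows.

Now consider the space $L_2$ over the pairs $(\alpha,s)$, $s>0$, with the product of counting measure and Lebesgue measure. It is isometric to $\ell_2$. Let $v(g)$ be the indicator function of $\{(\alpha,s):s<\varphi_\alpha(g)\}$. Since

$$\|v(g)-v(g')\|^2=\sum_\alpha|\varphi_\alpha(g)-\varphi_\alpha(g')|,$$

the map $u(g)=v(g)-v(0)$ is continuous.

In verifying (4) we may assume $\sum n_i=0$, by adding the point $0$ with a suitable coefficient. The function $w=\sum n_iu(g_i)=\sum n_iv(g_i)$ is integer-valued, so $|w|\le w^2$. The right side of (5) is thus

$$\sum_\alpha\Big|\int w(\alpha,s)\,ds\Big|\le\|w\|^2.$$

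This verifies (4). □

The second lemma is a standard use of Dvoretzky's theorem; compare Bellenot [3].

**Lemma 3.4.** *Let $M\subset\ell_2$ be compact and let $X$ be infinite-dimensional. There is a linear map $S\colon\operatorname{span}M\to X$, whose restriction to $M$ is continuous, such that $\|Sw\|\ge\|w\|$ for all $w\in\operatorname{span}M$.*

**Proof.** Let $P_0=0$, and choose projections $P_l$ on longer and longer initial blocks of coordinates, such that $\|w-P_lw\|\le4^{-l}$ for $w\in M$ and $l\ge1$. Let $E_l$ be the range of $P_l-P_{l-1}$, and write $w_l=(P_l-P_{l-1})w$.

We choose linear maps $S_l\colon E_l\to X$ and closed subspaces $X=Y_0\supset Y_1\supset\cdots$ of finite codimension. By Dvoretzky's theorem [11], there is an $S_l$ with range in $Y_{l-1}$ and with $\|w\|\le\|S_lw\|\le2\|w\|$ on $E_l$. Take finitely many functionals of norm one which compute the norm on $V_l=S_1E_1+\dots+S_lE_l$ up to a factor $2$. Let $Y_l$ be the intersection of their kernels with $Y_{l-1}$. Then $\|x\|\le2\|x+y\|$ for $x\in V_l$ and $y\in Y_l$.

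Define

$$Sw=\sum_{l\ge1}2^{l+2}S_lw_l.$$

On $M$, the term with index $l\ge2$ has norm at most $32\cdot2^{-l}$. So the series converges on $\operatorname{span}M$, and uniformly on $M$.

By the choice of $Y_l$, each partial sum has norm at most $2\|Sw\|$. Each term therefore has norm at most $4\|Sw\|$, which gives $\|w_l\|\le2^{-l}\|Sw\|$. Summing over $l$ completes the proof. □

**Proof of Theorem 3.2.** For compact $K$, apply Lemma 3.4 to $M=u(K)$ and put $j=S\circ u$. For $K=G$ and $X=\ell_2$ put $j=u$. In both cases (4) holds on $K$ with $j$ in place of $u$. Hence

$$\pi\Big(\sum n_ij(g_i)\Big)=\sum n_ig_i$$

is a well-defined homomorphism on the group generated by $j(K)$, and it satisfies (3). Since $G$ is complete, $\pi$ extends to the closure $Z$ of this group, and (3) persists. □

A first consequence is that the interval-Lyapunov theorem [2, Theorem 3.1] holds only in finite dimensions, even in an approximate form. The *interval-range* of $h$ is the set of finite sums $\sum h(I_i)$ over non-overlapping intervals.

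**Corollary 3.5.** *If $X$ is infinite-dimensional, there is an $h\in\mathcal C$ whose interval-range has a non-convex closure.*

**Proof.** Let $G$ be the group of integer-valued functions in $L_1[0,1]$. Lift the compact set $\{1_{[0,t]}:0\le t\le1\}$ and put $h(t)=j(1_{[0,t]})$. The closure of the interval-range lies in $Z$, and contains $0$ and $h(1)$. If $z=\frac12h(1)$ were in $Z$, then $2\pi z$ would be the constant function $1$, which is impossible. □

We now pass from groups to convexity. An *F-space* is a real topological vector space whose topology is given by a complete translation-invariant metric. It need not be locally convex.

**Corollary 3.6.** *Let $K$ be a nonempty compact set in a separable F-space $G$, and let $X$ be infinite-dimensional. There are an additive subgroup $\mathcal Z\in\mathcal D(X)$ and continuous maps $J\colon K\to\mathcal Z$ and $\Pi\colon\mathcal Z\to G$, such that $\Pi\circ J$ is the identity and, for every $B\subset K$,*

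$$\Pi(\operatorname{dec}J(B))=\operatorname{co}B,\qquad \Pi(\overline{\operatorname{dec}}\,J(B))\subset\overline{\operatorname{co}}\,B. \tag{6}$$

*In particular, if $K$ is convex, it is homeomorphic to a retract of a member of $\mathcal D(X)$.*

**Proof.** Lift the compact set $\{tg:0\le t\le1,\ g\in K\}$. Let $\mathcal Z$ consist of the functions in $\mathcal C$ with values in $Z$. Put $J(g)(t)=j(tg)$ and $\Pi h=\pi(h(1))$. Both maps are continuous, $\Pi$ is additive, and $\Pi(J(g)^{[a,b]})=(b-a)g$. This gives (6). When $K$ is convex, $J\circ\Pi$ retracts $\overline{\operatorname{dec}}\,J(K)$ onto $J(K)$. □

In the next two sections $G$ will be the F-space $\ell_{1/2}$, with $|x|=\sum|x_i|^{1/2}$.

## 4. Continuous selections

**Theorem 4.1.** *Let $T$ be a metric space. Every lower semicontinuous map $F\colon T\to\mathcal D(X)$ has a continuous selection if and only if $X$ is finite-dimensional or $T$ is locally finite-dimensional.*

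The sufficiency rests on two observations. The first is [2, Corollary 6.5]. We include a short proof, using the argument of Hobby and Rice [15].

**Lemma 4.2.** *If $X$ is finite-dimensional, every $\mathcal H\in\mathcal D(X)$ is convex.*

**Proof.** Let $n=\dim X$, let $h_1,h_2\in\mathcal H$, and put $g=h_1-h_2$. Divide $[0,1]$ into intervals on each of which $g$ oscillates by at most $\varepsilon$.

Given such an interval $I$ and a point $x$ in the Euclidean unit sphere of $R^{n+1}$, cut $I$ into consecutive intervals $I_0,\dots,I_n$ with lengths proportional to $x_0^2,\dots,x_n^2$. The map $x\mapsto\sum\operatorname{sign}(x_i)g(I_i)$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero. For this $x$, use $h_1$ on the intervals with $x_i>0$ and $h_2$ on the others.

The resulting decomposed combination agrees with $\frac12(h_1+h_2)$ at the ends of every $I$, and differs from it by at most $\frac12(n+1)\varepsilon$ elsewhere. Being closed, $\mathcal H$ contains the midpoint, and is therefore convex. □

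The second observation is in the spirit of Michael's finite-dimensional theorem [17].

**Lemma 4.3.** *Let $\dim T\le n$, and let $F$ be lower semicontinuous with nonempty interval-decomposable values. Let $f\colon T\to\mathcal C$ be continuous, with $\operatorname{dist}(f(\tau),F(\tau))<\varepsilon$ for all $\tau$, where $0<\varepsilon\le\infty$. For every $\eta>0$ there is a continuous $g\colon T\to\mathcal C$ such that*

$$\operatorname{dist}(g(\tau),F(\tau))<\eta,\qquad\|g(\tau)-f(\tau)\|\le(2n+2)\varepsilon\qquad(\tau\in T).$$

*If $F$ has a constant value $\mathcal H$, then $g$ can be chosen with values in $\mathcal H$.*

**Proof.** For $h$ in the union of the values of $F$, put

$$U_h=\Big\{\tau:\ \|h-f(\tau)\|<\varepsilon,\ \operatorname{dist}(h,F(\tau))<\frac{\eta}{2n+2}\Big\}.$$

These sets form an open cover of $T$. Take a subordinate partition of unity with at most $n+1$ nonzero terms at each point, and let $g$ be the concatenation of the constant maps $h$.

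Both estimates follow from (2). For the first, replace each participating $h$ by a nearby member of $F(\tau)$. For the second, replace it by $f(\tau)$. The last claim is clear from the construction. □

**Proof of Theorem 4.1.** *Sufficiency.* If $X$ is finite-dimensional, the values of $F$ are closed and convex, and Michael's selection theorem [16] applies.

If $\dim T\le n$, apply Lemma 4.3 repeatedly, starting with $f=0$ and $\varepsilon=\infty$. We get continuous maps $g_k$ with

$$\operatorname{dist}(g_k(\tau),F(\tau))<2^{-k},\qquad\|g_{k+1}(\tau)-g_k(\tau)\|\le(2n+2)2^{-k}.$$

Their limit is a continuous selection. If $T$ is locally finite-dimensional, we thus have selections on the members of an open cover. Their concatenation is a selection on $T$.

*Necessity.* Suppose $X$ is infinite-dimensional and $\tau_0\in T$ has no finite-dimensional neighborhood. For $n\ge1$ let $T_n$ be the closed ball of radius $1/n$ around $\tau_0$. It has a finite open cover with no open refinement of multiplicity at most $n4^n$. Adding $T\setminus T_n$ to each member, we get a finite open cover $(U_{n,i})_i$ of $T$.

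Index the unit vectors of $\ell_{1/2}$ by the pairs $(n,i)$. Let $K$ be the set of all vectors

$$\sum_n4^{-n}e_{n,i_n}.$$

Since $|4^{-n}e_{n,i}|=2^{-n}$, the set $K$ is compact. Let $K(\tau)$ consist of those vectors in $K$ for which $\tau\in U_{n,i_n}$ for all $n$.

The sets $K(\tau)$ are nonempty and depend lower semicontinuously on $\tau$. Indeed, the first $N$ indices of a member of $K(\tau)$ remain admissible near $\tau$, while changing the other indices moves the vector by at most $2^{1-N}$. With $J$ and $\Pi$ from Corollary 3.6, the map

$$F(\tau)=\overline{\operatorname{dec}}\,J(K(\tau))$$

is therefore lower semicontinuous, with values in $\mathcal D(X)$.

Suppose it has a continuous selection $s$. By (6),

$$\Pi s(\tau)=\sum_{n,i}4^{-n}\lambda_{n,i}(\tau)e_{n,i},$$

where the $\lambda_{n,i}$ are continuous and nonnegative, $\sum_i\lambda_{n,i}=1$, and $\lambda_{n,i}$ vanishes off $U_{n,i}$. By continuity at $\tau_0$, there is an $M$ such that $|\Pi s|\le M$ on $T_n$ for all large $n$. For such $n$, with $\rho=2^nM$,

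$$\sum_i\lambda_{n,i}^{1/2}\le\rho\quad\text{on }T_n.$$

Since $1=\sum_i\lambda_{n,i}\le\rho\max_i\lambda_{n,i}^{1/2}$ on $T_n$, the relatively open sets

$$V_i=\{\tau\in T_n:\lambda_{n,i}(\tau)^{1/2}>1/(2\rho)\}\subset U_{n,i}$$

cover $T_n$. No point lies in more than $2\rho^2=2M^24^n$ of them. For $n\ge2M^2$ this contradicts the choice of the cover. □

## 5. Fixed points

The absence of a selection does not by itself rule out a solution of (1). Nevertheless, the fixed point principle has the same limits.

**Theorem 5.1.** *Let $Q$ be a nonempty compact convex set in a Banach space. The inclusion $y\in L(F(y))$ has a solution for every lower semicontinuous $F\colon Q\to\mathcal D(X)$ and every continuous $L\colon\mathcal C\to Q$ if and only if $X$ or $Q$ is finite-dimensional.*

The maps arising from differential inclusions do not depend on the future, and our counterexample retains this feature. Let $Q_0$ be the set of $1$-Lipschitz functions $y\colon[0,1]\to R$ with $y(0)=0$, under the sup-norm.

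A map $L\colon\mathcal C\to Q_0$ is *nonanticipating* if $h=h'$ on $[0,t]$ implies $Lh=Lh'$ on $[0,t]$. A map $F\colon Q_0\to\mathcal D(X)$ is *nonanticipating* if $y=y'$ on $[0,t]$ implies that $F(y)$ and $F(y')$ have the same set of restrictions to $[0,t]$.

**Proposition 5.2.** *Let $X$ be infinite-dimensional. There are a lower semicontinuous $F\colon Q_0\to\mathcal D(X)$ and a continuous $L\colon\mathcal C\to Q_0$, both nonanticipating, such that no $y\in Q_0$ and $h\in F(y)$ satisfy $y=Lh$ on an interval $[0,\delta]$ with $\delta>0$.*

The idea is as follows. In each of many short time windows, $\pi h$ moves out along a convex combination of unit vectors, and $y$ records the weights. The way back may use only vectors that received a small weight. Spread weights make the excursion large in $\ell_{1/2}$. Concentrated weights leave a residue, and the residues accumulate.

**Proof.** *The building blocks.* For $n\ge1$, cut $B_n=[2^{-n},2^{1-n}]$ into $2^{n+1}$ equal intervals, called windows. For a window $w\subset B_n$ put

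$$\varepsilon_w=4^{-n},\qquad m_w=8\cdot4^n.$$

Cut $w$ into three equal consecutive parts $w_1,w_2,w_3$. Let $\theta_w$ be the continuous function which is $0$ off $w$, is $1$ on $w_2$, and is affine on $w_1$ and on $w_3$.

Index the unit vectors of $\ell_{1/2}$ as $e_{w,i}$, $1\le i\le m_w$. The union of the segments $[0,\varepsilon_we_{w,i}]$ is compact. Lift it to $X$ and put

$$\gamma_{w,i}(t)=j(\theta_w(t)\,\varepsilon_we_{w,i}).$$

These functions vanish off $w$, and their norms tend to $0$ as $w$ approaches $0$, uniformly in $i$. Hence $\sum_w\gamma_{w,i_w}\in\mathcal C$ for every choice of the indices $i_w$.

Cut $w_2$ into $m_w$ equal intervals, of length $2\beta_w$ and with midpoints $t_{w,i}$. Put $b_{w,i}(t)=\max(0,\beta_w-|t-t_{w,i}|)$. For $y\in Q_0$ write $y_{w,i}=y(t_{w,i})/\beta_w$, and define

$$S_w(y)=\Big\{i:\ y_{w,i}<\frac1{m_w}\Big(1+\sum_ly_{w,l}\Big)\Big\}.$$

This set is nonempty, and $S_w(y)\subset S_w(y')$ for $y'$ near $y$. For a part $I$ of $w$, let $S_I(y)=S_w(y)$ if $I=w_3$, and let $S_I(y)=\{1,\dots,m_w\}$ otherwise.

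*The map $F$.* Let $F(y)$ consist of all $h\in\mathcal C$ such that

$$h^I\in\overline{\operatorname{dec}}\,\{\gamma_{w,i}^I:\ i\in S_I(y)\} \tag{7}$$

for every part $I$ of every window $w$. This set is closed and interval-decomposable. It contains $\sum_w\gamma_{w,i_w}$ whenever $i_w\in S_w(y)$ for all $w$.

To see that $F$ is nonanticipating, let $y=y'$ on $[0,t]$. Then $S_I(y)=S_I(y')$ for all parts $I$ which begin before $t$. Hence $h^{[0,t]}+g^{[t,1]}\in F(y')$ whenever $h\in F(y)$ and $g\in F(y')$.

To verify lower semicontinuity, let $h\in F(y)$ and $\eta>0$. Choose $\delta=2^{-N}$ such that $h^{[0,\delta]}$, and all $\gamma_{w,i}$ with $w\subset[0,\delta]$, have norm less than $\eta$. For the finitely many parts $I\subset[\delta,1]$ choose

$$k_I\in\operatorname{dec}\{\gamma_{w,i}^I:i\in S_I(y)\}\quad\text{with}\quad\sum_I\|k_I-h^I\|<\eta.$$

For $y'$ near $y$, we have $S_I(y)\subset S_I(y')$ for all these parts. Then, for any $i_w\in S_w(y')$, the function

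$$\sum_{w\subset[0,\delta]}\gamma_{w,i_w}+\sum_{I\subset[\delta,1]}k_I$$

belongs to $F(y')$ and is within $3\eta$ of $h$.

*The map $L$.* Let $\Delta_w$ be the simplex of probability vectors in $R^{m_w}$. Consider the set of $z\in Z$ such that $\pi z=\varepsilon_w\sum\lambda_ie_{w,i}$ with $\lambda\in\Delta_w$. It is closed in $X$, and $z\mapsto\lambda$ is continuous on it. By Dugundji's theorem [10], this map extends to a continuous $\Lambda_w=(\Lambda_{w,i})_i\colon X\to\Delta_w$. Put

$$Lh=\sum_w\sum_i\Lambda_{w,i}(h(w_1))\,b_{w,i}.$$

The functions $b_{w,i}$ are $1$-Lipschitz, their supports do not overlap, and their heights tend to $0$. So $L$ maps $\mathcal C$ continuously into $Q_0$. It is nonanticipating because $w_1$ precedes $w_2$.

*There is no local solution.* Suppose $h\in F(y)$ and $y=Lh$ on $[0,\delta]$. Consider a window $w\subset B_n\subset[0,\delta]$. By (7), the increments of $h$ over the parts of $w$ lie in $Z$, with $h(w_2)=0$ and

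$$\pi h(w_1)=4^{-n}\sum\lambda_ie_{w,i},\qquad\pi h(w_3)=-4^{-n}\sum\mu_ie_{w,i}.$$

Here $\lambda,\mu\in\Delta_w$, and $\mu_i=0$ for $i\notin S_w(y)$. The definition of $L$ gives $y_{w,i}=\lambda_i$, so

$$S_w(y)=\{i:\lambda_i<4^{-n-1}\}.$$

Let $\sigma_w$ be the sum of the $\lambda_i$ over $S_w(y)$. We distinguish two cases.

*Case 1:* $\sigma_w\ge\frac12$ for some window $w\subset B_n$. Since $\lambda_i^{1/2}\ge2^{n+1}\lambda_i$ on $S_w(y)$,

$$|\pi h(w_1)|=2^{-n}\sum\lambda_i^{1/2}\ge2\sigma_w\ge1.$$

*Case 2:* $\sigma_w<\frac12$ for all windows $w\subset B_n$. For each of them,

$$|\pi h(w)|\ge2^{-n}\sum_{i\notin S_w(y)}\lambda_i^{1/2}\ge2^{-n}(1-\sigma_w)\ge2^{-n-1}.$$

The $2^{n+1}$ windows use disjoint sets of coordinates, so $|\pi h(B_n)|\ge1$.

In both cases (3) provides an interval $I\subset B_n$ with $\|h(I)\|\ge1$. This holds for all large $n$, contradicting the continuity of $h$ at $0$. □

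**Proof of Theorem 5.1.** If $X$ or $Q$ is finite-dimensional, Theorem 4.1 gives a continuous selection $s$ of $F$. By Schauder's theorem $L\circ s$ has a fixed point, and it solves the inclusion.

Suppose both are infinite-dimensional. By Keller's theorem (see [4]), every infinite-dimensional compact convex set in a Banach space is homeomorphic to the Hilbert cube. So there is a homeomorphism $\chi\colon Q\to Q_0$. With $F$ and $L$ from Proposition 5.2, the inclusion determined by $F\circ\chi$ and $\chi^{-1}\circ L$ has no solution. □

## 6. Retracts

Recall that a metric space is an *absolute retract* if and only if every continuous map into it, defined on a closed subset of a metric space, extends continuously to the whole space. It is an *absolute neighborhood retract* if such maps extend to a neighborhood. A contractible absolute neighborhood retract is an absolute retract.

**Theorem 6.1.** (i) *If $X$ is finite-dimensional, every nonempty interval-decomposable set $\mathcal H\subset\mathcal C$, closed or not, is an absolute retract. Every continuous map of $\mathcal H$ into a compact subset of $\mathcal H$ has a fixed point.*

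(ii) *If $X$ is infinite-dimensional, some member of $\mathcal D(X)$ is not an absolute retract. Furthermore, there are a compact metric space $T$ and a map $F\colon T\to\mathcal D(X)$, isometric with respect to the Hausdorff distance, which has no continuous selection.*

The sets in (i) need not be convex; see [2, Example 2.6]. Part (ii) shows that the selection theorem is not restored by assuming Hausdorff continuity, as was done in [1], or even a Lipschitz condition. We prepare the proof with two lemmas.

**Lemma 6.2.** *Let $A$ be a nonempty closed subset of a metric space $T$, and let $f$ map $A$ continuously into a Banach space. There are a continuous extension $\bar f\colon T\to\operatorname{co}f(A)$, a locally finite open cover $(W_\alpha)$ of $T\setminus A$, and numbers $\eta_\alpha>0$, such that each $\bar f(W_\alpha)$ lies in a polytope $P_\alpha\subset\operatorname{co}f(A)$, and*

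$$\sum_{\alpha:\,\tau\in W_\alpha}\eta_\alpha\le\operatorname{dist}(\tau,A)\qquad(\tau\in T\setminus A). \tag{8}$$

**Proof.** Dugundji's extension [10] is given off $A$ by a locally finite convex combination of values of $f$. So every point off $A$ has a neighborhood, at positive distance from $A$, which $\bar f$ maps into such a polytope. By Stone's theorem these neighborhoods have a locally finite open refinement which splits into families $\mathcal W_1,\mathcal W_2,\dots$, each consisting of disjoint sets. For $W_\alpha\in\mathcal W_m$ take $\eta_\alpha=2^{-m}\operatorname{dist}(W_\alpha,A)$. □

The next lemma uses two published results. Cauty [6] constructed a $\sigma$-compact metric linear space $E$ which is not an absolute retract. Dobrowolski [8] showed that a $\sigma$-compact convex set in a metric linear space is an absolute retract, provided that maps into it from closed subsets of *compact* metric spaces can always be extended.

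**Lemma 6.3.** *There are a separable F-space $G$ and a nonempty compact set $K\subset G$ with the following property. If $J$ maps $K$ continuously into a Banach space, there is no continuous $\rho\colon\operatorname{co}J(K)\to G$ such that $\rho\circ J$ is the identity on $K$.*

**Proof.** By the results just quoted, there are a compact metric space $T$, a closed set $A\subset T$, and a continuous $f\colon A\to E$ with no continuous extension $T\to E$. Give $E$ a compatible invariant metric satisfying $|tx|\le|x|$ for $|t|\le1$. Let $G$ be its completion and let $K=f(A)$.

Suppose $J$ and $\rho$ exist, and apply Lemma 6.2 to $J\circ f$, with extension $\bar f$.

On a polytope $P_\alpha$, say of dimension $n$, the map $\rho$ is a uniform limit of continuous maps into $E$. Indeed, the sets $\{x\in P_\alpha:|\rho(x)-e|<\eta\}$, $e\in E$, cover $P_\alpha$. For a subordinate partition of unity $(p_e)$ with at most $n+1$ nonzero terms at each point, $\sum p_e(x)e$ is within $(n+1)\eta$ of $\rho(x)$.

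We thus get continuous maps $g_\alpha\colon W_\alpha\to E$ within $\eta_\alpha$ of $\rho\circ\bar f$. Let $g=\sum p_\alpha g_\alpha$, where $(p_\alpha)$ is a partition of unity subordinate to $(W_\alpha)$. By (8),

$$|g(\tau)-\rho(\bar f(\tau))|\le\operatorname{dist}(\tau,A).$$

Since $\rho\circ\bar f=f$ on $A$, the maps $g$ and $f$ together form a continuous extension $T\to E$, a contradiction. □

**Proof of Theorem 6.1.** (i) Let $f\colon A\to\mathcal H$ be continuous, with $A$ nonempty and closed in a metric space $T$, and apply Lemma 6.2. The closure of $\mathcal H$ is convex by Lemma 4.2, so it contains each $P_\alpha$. By Lemma 4.3, the inclusion of $P_\alpha$ in $\mathcal C$ is a uniform limit of continuous maps into $\mathcal H$. Hence there are continuous $g_\alpha\colon W_\alpha\to\mathcal H$ within $\eta_\alpha$ of $\bar f$.

Their concatenation $g$ maps $T\setminus A$ into $\mathcal H$. By (2) and (8),

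$$\|g(\tau)-\bar f(\tau)\|\le2\operatorname{dist}(\tau,A).$$

So $g$ extends $f$ continuously, and $\mathcal H$ is an absolute retract.

Now let $\phi$ map $\mathcal H$ continuously into a compact set $M\subset\mathcal H$. Extend the identity of $M$ to a continuous $r\colon\overline{\operatorname{co}}\,M\to\mathcal H$. By Schauder's theorem $\phi\circ r$ has a fixed point. It lies in $M$, and is therefore fixed by $\phi$.

(ii) Take $G$ and $K$ from Lemma 6.3, and $\mathcal Z$, $J$, $\Pi$ from Corollary 3.6. Let $D=\overline{\operatorname{co}}\,J(K)$, a compact subset of $\mathcal C$. There is no continuous $r\colon D\to\mathcal Z$ which fixes $J(K)$ pointwise, since $\rho=\Pi\circ r$ would contradict Lemma 6.3. Thus $\mathcal Z$ is not an absolute retract.

Let $q$ be the projection onto the quotient group $\mathcal C/\mathcal Z$. The quotient metric coincides with the Hausdorff distance between cosets. Let $T=q(D)$ and $F(\tau)=q^{-1}(\tau)$. The values of $F$ are translates of $\mathcal Z$, so they belong to $\mathcal D(X)$. Note that $q$ maps $J(K)$ to $q(0)$, so $q(0)\in T$. If $s$ were a continuous selection of $F$, then

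$$r(h)=h-s(q(h))+s(q(0))$$

would map $D$ continuously into $\mathcal Z$ and fix $J(K)$ pointwise. This is impossible. □

In $R^n$ the attainable set of an interval-decomposable set is convex [2, Theorem 4.1]. Our last result shows how different it can be in Hilbert space. For an earlier construction of a subgroup of Hilbert space with a pathological local structure, see Cauty [7].

**Theorem 6.4.** *For every separable abelian group $G$ with a complete invariant metric, $\ell_2$ has a closed additive subgroup homeomorphic to the product of $G$ with a contractible space. In particular, $\ell_2$ has a closed subgroup which is contractible and locally contractible, but is not an absolute neighborhood retract. This subgroup is the attainable set of a member of $\mathcal D(\ell_2)$.*

**Proof.** Let $(Z,\pi,j)$ be a lifting of all of $G$ to $\ell_2$. We work in $H=L_2([0,1],\ell_2)$, which is isometric to $\ell_2$. Let $\Gamma$ be the group of $f\in H$ for which there is a $g\in G$ with $f(t)\in\pi^{-1}(g)$ almost everywhere. Write $g=\kappa(f)$.

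Since $\|f(t)\|\le\|f\|_H$ on a set of positive measure, (3) shows that the homomorphism $\kappa$ is uniformly continuous. If $f_k\in\Gamma$ and $f_k\to f$, then $\kappa(f_k)$ converges in $G$, and a subsequence of $f_k$ converges to $f$ almost everywhere. Hence $f\in\Gamma$, so $\Gamma$ is closed.

Let $J(g)\in\Gamma$ be the constant function $j(g)$. The map

$$f\mapsto\big(\kappa(f),\ f-J(\kappa(f))\big)$$

is a homeomorphism of $\Gamma$ onto $G\times\ker\kappa$. The kernel is decomposable and contains $0$, so it is contracted by $(f,s)\mapsto1_{[0,s]}f$. This proves the first claim.

Now take $G$ from Lemma 6.3. Then $\Gamma$ is contractible. If $c(f,s)$ is a contraction, then $c(f,s)-c(0,s)$ is a contraction which keeps $0$ fixed. By compactness of $[0,1]$, it contracts a sufficiently small neighborhood of $0$ inside any prescribed one. By translation, $\Gamma$ is locally contractible.

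If $\Gamma$ were an absolute neighborhood retract, it would be an absolute retract, and there would be a retraction $r\colon H\to\Gamma$. Then $\rho=\kappa\circ r$ would contradict Lemma 6.3.

Finally, the continuous paths in $\Gamma$ which start at $0$ form a closed interval-decomposable set. Its attainable set is $\Gamma$, since $\Gamma$ is path-connected. □

**Conclusion.** Swapping alone yields the selection theorem and the Antosiewicz–Cellina principle when the range space or the parameter space is finite-dimensional. In general it yields only the kind of convexity found in spaces that are not locally convex. The classical theorems therefore depend in an essential way on the integral form of the norm. Our examples impose no boundedness on the attainable sets and no regularity beyond continuity on the functions, and we have not examined such additional hypotheses. Nor have we addressed fixed points of compact single-valued self-maps of members of $\mathcal D(X)$ in infinite dimensions. By Corollary 3.6, a fixed point theorem for these maps, in any one infinite-dimensional $X$, would contain Schauder's theorem for compact convex sets in all F-spaces.
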